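# A Short Proof of the Detection Boundary for Dynamic Networks with Missing Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enikeeva and Klopp studied change-point detection in a sequence of $T$ partially observed networks with expected observed degrees at most $\omega_n$. They showed that the minimax separation rate in spectral norm is $(\omega_n/T)^{1/2}$ and that the Matrix CUSUM test attains it. We give a short, elementary proof in which the only imported tail bound is Hoeffding's scalar inequality. The upper bounds come with smaller constants and are rate optimal for sparser networks. The constant printed in the original lower bound turns out to be false. We prove that bound with a corrected constant and give a counterexample to the printed one.

## 1 Introduction

A network recorded over time may switch to a new regime at an unknown date, and often only some of its links are recorded. How large must the switch be before it can be told apart from noise? Enikeeva and Klopp (2025), cited below as EK, answer this question for inhomogeneous random graphs. Their main result is the minimax detection boundary. It consists of an upper bound for a known change-point, a lower bound, and an upper bound for an unknown change-point. These are Theorems 1–3 of the arXiv text, to which all our comments refer.

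The purpose of this paper is to prove these three theorems by elementary means. We do not treat the further results of EK on localization and graphons.

### 1.1 Contributions and comparison with previous results

Spectral-norm separation was studied for two-sample testing by Ghoshdastidar et al. (2020). Bhattacharyya et al. (2020) use it for change-points, with trimmed adjacency matrices. Wang et al. (2021) consider localization under Frobenius separation.

The difficulty in the upper bounds is to control the CUSUM noise by a multiple of $\sqrt{\omega_n}$ with no logarithmic factor. EK truncate its entries and apply an inequality of Bandeira and van Handel (2016). That inequality rests on symmetrization, a classification of closed walks, comparison with a Gaussian Wigner matrix, Slepian's lemma and concentration of measure. For a single graph, the leading constant 2 was obtained by Latała et al. (2018) and Benaych-Georges et al. (2020), also by counting walks.

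The shortest route to such estimates that we know is due to Bandeira et al. (2026). They let the matrix act on vectors of low-degree polynomials and split this action into parts that raise and lower the degree. Heidary (2026) uses a similar representation, with finite-valued variables, for sparse embeddings. **We borrow this idea from these two papers.** The random matrix bounds of Bandeira et al. are Gaussian, so applying them here would still require a transfer to Bernoulli variables and a tail estimate. We work directly with the observed Bernoulli variables, one for each edge and date. Two applications of the Cauchy–Schwarz inequality and the handshake identity then give the moment bound, and Markov's inequality gives the tail. There is no truncation, symmetrization, Gaussian comparison or commutation relation.

For the lower bound we keep the prior of EK. They bound its second moment using a Rademacher chaos inequality of Cortinovis and Kressner (2022), which is proved by logarithmic Sobolev inequalities. We use one Gaussian integral instead. This kind of sub-Gaussian estimate is standard for spiked models (see Perry et al., 2016).

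This step also reveals an error. The chaos inequality is normalized for matrices of norm one, whereas EK apply it to a matrix of norm $n-1$. The resulting constant is too large, even for sparse networks (Proposition 1), so our Theorem 2 has a different constant. The rate is unaffected.

In summary, we give: 1) a direct proof of both upper bounds, in stronger form; 2) a short proof of the lower bound, with a corrected constant; 3) a counterexample showing that a correction is necessary.

Section 2 describes the model and Section 3 states the results. Appendices A–C complete the proof of the detection boundary. Appendix D contains the counterexample and is not used in that proof.

### 1.2 Notation

For a matrix $M$, we write $\|M\|$ for the operator norm and $\|M\|_{1,\infty}=\max_j\sum_i|M_{ij}|$. The entrywise product is $\odot$, the identity matrix is $I$, and $|x|$ is the Euclidean norm of a vector. For random vectors, $\langle f,g\rangle=\mathrm E f^\top g$ and $\|f\|_2^2=\langle f,f\rangle$. We set $q(x)=\sqrt{x(1-x)}$ and assume $n,T\ge2$.

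## 2 Modeling partially observed dynamic networks

At time $s\in\{1,\dots,T\}$, the edge $\{i,j\}$ of a simple graph on $n$ vertices is present with probability $\Theta^s_{ij}$ and is sampled with probability $\Pi_{ij}$. All these events are independent. We observe the adjacency matrix $Y^s$ of the edges that are both present and sampled. Thus the variables $Y^s_{ij}$, $i<j$, are independent and Bernoulli, with
$$\mathrm EY^s=P^s:=\Pi\odot\Theta^s .$$
The parameters range over all choices such that $\|P^s\|_{1,\infty}\le\omega_n$ for every $s$. We abbreviate $\omega=\omega_n>0$. No degree exceeds $n-1$, so all values $\omega\ge n-1$ define the same model.

## 3 Change-point detection problem

A change at time $\tau$ means that $\Theta^s=\Theta^0+\Delta\Theta\,\mathbf 1_{\{s>\tau\}}$. Its *energy* is
$$\mathcal E=q(\tau/T)\,\|\Pi\odot\Delta\Theta\|.$$
We test
$$\mathrm H_0:\ \Delta\Theta=0\qquad\text{against}\qquad \mathrm H_1:\ \tau\in\mathcal D_T\ \text{ and }\ \mathcal E\ge\mathcal R .$$
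In problem (P1) the set $\mathcal D_T$ is a single known point. In problem (P2) it is $\{1,\dots,T-1\}$.

### 3.1 Matrix CUSUM statistic

For $1\le t<T$, let
$$Z_T(t)=\sum_{s=1}^Tc_s(t)Y^s,\qquad c_s(t)=\sqrt{\frac{t(T-t)}T}\left(\frac{\mathbf 1_{\{s\le t\}}}t-\frac{\mathbf 1_{\{s>t\}}}{T-t}\right).$$
The weights satisfy $\sum_sc_s(t)=0$ and $\sum_sc_s(t)^2=1$. Hence $Z_T(t)$ is centered under $\mathrm H_0$. Under a change at $\tau$ its mean is $\sum_{s>\tau}c_s(t)\,\Pi\odot\Delta\Theta$, so
$$\|\mathrm EZ_T(t)\|=\sqrt{\frac{t(T-\tau)}{\tau(T-t)}}\;\sqrt T\,\mathcal E\qquad\text{for }t\le\tau. \tag{1}$$

### 3.2 Definitions from minimax testing

For a test $\psi$, let $\alpha(\psi)$ be the supremum of $\mathrm P\{\psi=1\}$ over $\mathrm H_0$. Let $\beta(\psi,\mathcal R)$ be the supremum of $\mathrm P\{\psi=0\}$ over $\mathrm H_1$. Given $\alpha,\beta\in(0,1)$, the *minimax detection boundary* is
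$$\mathcal R^*=\inf\{\mathcal R>0:\ \alpha(\psi)\le\alpha\text{ and }\beta(\psi,\mathcal R)\le\beta\text{ for some test }\psi\}.$$

### 3.3 Detection at a given location

Fix $\epsilon\in(0,1/2]$ and define
$$h(\delta)=2(1+\epsilon)\sqrt\omega+K_\epsilon\sqrt{\log(n/\delta)},\qquad K_\epsilon=\frac{2(1+\epsilon)}{\sqrt{\log(1+\epsilon)}} .$$

**Theorem 1.** *Let $H\ge h(\alpha)$. In problem (P1), the test $\psi=\mathbf 1\{\|Z_T(\tau)\|>H\}$ satisfies $\alpha(\psi)\le\alpha$. It satisfies $\beta(\psi,\mathcal R)\le\beta$ whenever*
$$\sqrt T\,\mathcal R\ge H+\sqrt{\log(1/\beta)} .$$

*Proof.* Lemma 3 bounds the type I error. By (1), $\|\mathrm EZ_T(\tau)\|=\sqrt T\mathcal E$, so Lemma 1 bounds the type II error. ∎

For the lower bound, let $\eta=\alpha+\beta\le1$ and $C_\eta=\log(1+4(1-\eta)^2)$. Let $\lambda_\eta\in[0,1)$ be the unique solution of
$$G(\lambda_\eta)=2C_\eta,\qquad\text{where}\quad G(\lambda)=-\log(1-\lambda)-\lambda=\sum_{m\ge2}\frac{\lambda^m}m .$$

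**Theorem 2.** *Let $\sqrt{2C_\eta}<\omega\le n-1$. In both problems (P1) and (P2),*
$$\mathcal R^*\ge\Bigl(b_n\lambda_\eta\,\frac\omega T\Bigr)^{1/2}$$
*with $b_n=1/8$. If $\omega\ge4$, the bound also holds with $b_n=(1-\omega^{-1/2})(1-\omega/n)$.*

The proof is in Appendix B.

**Remark 1.** EK state this bound with $(2C_\eta)^{1/4}$ in place of $(b_n\lambda_\eta)^{1/2}$. Our second choice of $b_n$ tends to one when $\omega\to\infty$ and $\omega=o(n)$. Similar factors occur in their proof but are omitted from their statement.

Since $G(\lambda)/\lambda^2$ is increasing, evaluation at $\eta=3/4$ and at $2C_\eta=1$ gives
$$\lambda_\eta^{1/2}\ge(2C_\eta)^{1/4}\ \text{ for }\eta\ge\tfrac34,\qquad \lambda_\eta^{1/2}\ge0.91\min\{1,(2C_\eta)^{1/4}\}\ \text{ for all }\eta .$$
The next result shows that the theorem cannot hold with any constant above one.

**Proposition 1.** *In problem (P1), let $T=4$, $\tau=2$ and $\omega/\log n\to\infty$. For fixed $\alpha,\beta$, we have $\mathcal R^*\le(1+o(1))(\omega/T)^{1/2}$ as $n\to\infty$.*

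The printed constant exceeds one, and is therefore false, for all $\eta\le0.597$. For $\alpha=\beta=0.05$ it equals $1.30$, while $\lambda_\eta^{1/2}>0.98$. For $\eta$ between $0.597$ and $3/4$ we do not determine when the printed constant is valid.

### 3.4 Detection at an unknown location

As in EK, we use the dyadic grid
$$\mathcal T=\{2^k,\ T-2^k:\ 0\le k\le\lfloor\log_2(T/2)\rfloor\},\qquad|\mathcal T|\le2\log_2T .$$

**Theorem 3.** *Let $H\ge h(\alpha/(2\log_2T))$. In problem (P2), the test $\psi=\mathbf 1\{\max_{t\in\mathcal T}\|Z_T(t)\|>H\}$ satisfies $\alpha(\psi)\le\alpha$. It satisfies $\beta(\psi,\mathcal R)\le\beta$ whenever*
$$\sqrt T\,\mathcal R\ge\sqrt3\,\bigl(H+\sqrt{\log(1/\beta)}\bigr).$$

*Proof.* Lemma 3 and a union bound over $\mathcal T$ control the type I error. For the type II error, apply Lemma 1 at the grid point given by Lemma 2. ∎

**Remark 2.** Theorems 1 and 3 contain those of EK, for the same tests. Their thresholds are $2\sqrt2(1+\epsilon)\sqrt\omega+C_\epsilon\log(2n/\delta)$, with $\delta=\alpha$ or $\delta=\alpha/(2\log_2T)$ and an unspecified constant $C_\epsilon$. These exceed $h(\delta)$ for $C_\epsilon\ge K_\epsilon$, because $\sqrt{\log x}\le\log(2x)$ for $x\ge1$. Their respective separation conditions are
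$$\sqrt T\mathcal R\ge4\sqrt2(1+\epsilon)\sqrt\omega+C\log\frac n{\alpha\wedge\beta},\qquad
\sqrt T\mathcal R\ge4\sqrt6(1+\epsilon)\sqrt\omega+C\log\frac{4n\log_2T}{\alpha\wedge\beta}.$$
With $C=2C_\epsilon+2$, these imply ours.

Taking the smallest allowed thresholds and letting $\epsilon\to0$ slowly gives the rate.

**Corollary 1 (Minimax separation rate).** *Fix $\alpha+\beta<1$. Let $n\to\infty$ with $\omega\le n-1$ and $\omega/\log(n\log_2T)\to\infty$. In both problems,*
$$(\lambda_\eta/8)^{1/2}\le\frac{\mathcal R^*}{(\omega/T)^{1/2}}\le2\sqrt3+o(1).$$
*The upper constant improves to $2+o(1)$ in (P1). The lower constant improves to $\lambda_\eta^{1/2}-o(1)$ if $\omega=o(n)$.*

EK obtain this rate when $\omega\gtrsim\log^{2+\delta}n$ and $n\ge\log T$, with upper constants $4\sqrt6$ and $4\sqrt2$.

**Remark 3.** The results also hold for any fixed $\Pi$ with $\min_{ij}\Pi_{ij}\ge\omega/(n-1)$. This includes uniform sampling at rate $p_n$ of networks with $\|\Theta^s\|_{1,\infty}\le\kappa_n\le n-1$, where $\omega=p_n\kappa_n$. The separation rate for $q(\tau/T)\|\Delta\Theta\|$ is then $p_n^{-1}(\omega/T)^{1/2}$. In the corresponding corollary of EK, $\kappa_n$ should read $\omega_n$.

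## Appendix A. Upper bound results

### A.1 Testing at a given point

We use the inequality of Hoeffding (1963): if independent centered variables $X_e$ take values in intervals of lengths $\ell_e$, then $\mathrm P\{\sum X_e\le-x\}\le\exp(-2x^2/\sum\ell_e^2)$ for $x>0$.

**Lemma 1.** *If $\|\mathrm EZ_T(t)\|\ge H+\sqrt{\log(1/\beta)}$, then $\mathrm P\{\|Z_T(t)\|\le H\}\le\beta$.*

*Proof.* Choose a sign in $Z=\pm Z_T(t)$ and a deterministic unit vector $u$ so that $u^\top(\mathrm EZ)u=\|\mathrm EZ\|$. If $\|Z\|\le H$, then $u^\top(Z-\mathrm EZ)u\le-\sqrt{\log(1/\beta)}$. The left side is a sum of independent centered variables with
$$\sum\ell_e^2=\sum_{i<j}\sum_s\bigl(2u_iu_jc_s(t)\bigr)^2\le2 .$$
Hoeffding's inequality gives the claim. ∎

### A.2 Testing at an unknown point

The following computation is the same as in EK.

**Lemma 2.** *For a change at any $\tau$, some $t\in\mathcal T$ satisfies $\|\mathrm EZ_T(t)\|\ge\sqrt{T/3}\;\mathcal E$.*

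*Proof.* By time reversal, assume $\tau\le T/2$. The grid contains a point $t\in(\tau/2,\tau]$. Then $t/\tau\ge1/2$ and $(T-\tau)/(T-t)\ge(T-\tau)/(T-\tau/2)\ge2/3$. Now use (1). ∎

## Appendix B. Lower bound results

*Proof of Theorem 2.* We may assume $\eta<1$. Fix $\tau\in\mathcal D_T$, write $c_s=c_s(\tau)$, and take any $0<r<(b_n\lambda_\eta\omega)^{1/2}$. It suffices to show that $\mathcal R^*\ge r/\sqrt T$.

*Step 1. Choice of the prior.* We need a mean degree $d$ such that
$$r\le d,\qquad d+r\le\omega,\qquad d(n-1-d)/n\ge b_n\omega. \tag{2}$$
For $b_n=1/8$, take $d=\omega/2$. Here $r\le\omega/2$ because $\lambda_\eta^2/2\le2C_\eta<\omega^2$, and $(n-1-d)/n\ge1/4$. For the other value of $b_n$, take $d=\omega-\sqrt\omega$. Here $r\le\sqrt\omega\le d$ and $n-1-d\ge n-\omega$. So (2) holds in both cases.

Put $p=d/(n-1)$ and $a=r/(n-1)$. Under the null, let $P^s_{ij}=p$ for $i\ne j$. Under the alternative, draw $\zeta$ uniformly from $\{-1,1\}^n$ and let
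$$P^s_{ij}=p+a\,c_s\zeta_i\zeta_j\qquad(i\ne j).$$
By (2), these entries lie in $[0,\omega/(n-1)]$. Thus $\Theta^s_{ij}=P^s_{ij}/\Pi_{ij}$ is admissible whenever $\min\Pi_{ij}\ge\omega/(n-1)$, for instance under full sampling. The only change is at $\tau$, and $\sum_sc_sP^s=a(\zeta\zeta^\top-I)$ has norm $r$. By (1), the energy is $r/\sqrt T$.

*Step 2. Second moment of the likelihood ratio.* The likelihood ratio of the mixture to the null is
$$L=\mathrm E_\zeta\prod_{i<j}\prod_s\Bigl(1+a\,c_s\zeta_i\zeta_j\frac{Y^s_{ij}-p}{p(1-p)}\Bigr).$$
By (2),
$$\lambda:=\frac{na^2}{p(1-p)}=\frac{nr^2}{d(n-1-d)}<\lambda_\eta<1 .$$
The coordinatewise product of two independent copies of $\zeta$ is again uniform. With $V=n^{-1/2}\sum_i\zeta_i$, the inequality $1+x\le e^x$ therefore gives
$$\mathrm E_0L^2=\mathrm E_\zeta\prod_{i<j}\prod_s\Bigl(1+\frac\lambda nc_s^2\zeta_i\zeta_j\Bigr)\le\mathrm E\,e^{\lambda(V^2-1)/2}.$$
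For an independent standard Gaussian variable $g$,
$$\mathrm Ee^{\lambda V^2/2}=\mathrm Ee^{\sqrt\lambda\,gV}=\mathrm E\cosh^n\bigl(g\sqrt{\lambda/n}\bigr)\le\mathrm Ee^{\lambda g^2/2}=(1-\lambda)^{-1/2}.$$
Hence $\mathrm E_0L^2\le e^{G(\lambda)/2}<1+4(1-\eta)^2$.

*Step 3. Conclusion.* A test $\psi$ of level $\alpha$ has average power
$$\mathrm E_0[L\psi]=\mathrm E_0\psi+\mathrm E_0\bigl[(L-1)(\psi-\tfrac12)\bigr]\le\alpha+\tfrac12(\mathrm E_0L^2-1)^{1/2}<1-\beta .$$
So its type II error exceeds $\beta$ at some alternative of energy $r/\sqrt T$. ∎

## Appendix C. Concentration of the Matrix CUSUM process

**Lemma 3.** *Let $\sum_sc_s^2=1$ and $\xi=\sum_sc_s(Y^s-P^s)$. Then $\mathrm P\{\|\xi\|>h(\delta)\}\le\delta$ for every $\delta\in(0,1)$.*

*Proof. Step 1. Multiplication by $\xi$.* Call $e=(\{i,j\},s)$ a *dated edge*, and write $Y_e=Y^s_{ij}$, $p_e=P^s_{ij}$ and $\sigma_e=\sqrt{p_e(1-p_e)}$. Dated edges with $\sigma_e=0$ contribute nothing to $\xi$, so we discard them. For a set $S$ of dated edges, let
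$$\chi_S=\prod_{e\in S}\frac{Y_e-p_e}{\sigma_e}.$$
By independence, these products form an orthonormal basis of the functions of the data. The identity $Y_e^2=Y_e$ gives
$$(Y_e-p_e)\chi_S=\begin{cases}\sigma_e\chi_{S\cup e},&e\notin S,\\ \sigma_e\chi_{S\setminus e}+(1-2p_e)\chi_S,&e\in S.\end{cases}$$

Expand an $\mathbb R^n$-valued function of the data as $f=\sum_Sf(S)\chi_S$, so that $\|f\|_2^2=\sum_{i,S}f_i(S)^2$. The last display shows that $\xi f=Uf+U^*f+Nf$, where $U^*$ is the adjoint of $U$ and
$$(Uf)_j(S)=\sum_{e=(\{i,j\},s)\in S}c_s\sigma_e\,f_i(S\setminus e),\qquad
(Nf)_j(S)=\sum_{e=(\{i,j\},s)\in S}c_s(1-2p_e)\,f_i(S).$$
Each sum has $\deg_S(j)$ terms, one for each dated edge of $S$ at the vertex $j$.

*Step 2. Functions of low degree.* Say that $f$ has degree at most $k$ if $f(S)=0$ whenever $|S|>k$. The variances $v_{ij}=\operatorname{Var}\xi_{ij}=\sum_sc_s^2P^s_{ij}(1-P^s_{ij})$ and the vertex degrees satisfy
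$$v_{ij}\le\tfrac14,\qquad\sum_jv_{ij}\le\omega,\qquad\sum_j\deg_S(j)=2|S| .$$
Apply $(x_1+\dots+x_m)^2\le m\sum x_l^2$ to the sums defining $U$ and $N$. In the first, rename $S\setminus e$ as $S$, so that the factor $m$ becomes $1+\deg_S(j)$. In the second, use $|1-2p_e|\le1$ and $\sum_sc_s^2=1$. For $f$ of degree at most $k$, we obtain
$$\|Uf\|_2^2\le\sum_{i,S}f_i(S)^2\sum_jv_{ij}\bigl(1+\deg_S(j)\bigr)\le\Bigl(\omega+\frac k2\Bigr)\|f\|_2^2, \tag{3}$$
$$\|Nf\|_2^2\le\sum_{i,S}f_i(S)^2\sum_j\deg_S(j)\le2k\,\|f\|_2^2. \tag{4}$$
Since $U^*f$ also has degree at most $k$, (3) gives $\|U^*f\|_2^2=\langle f,UU^*f\rangle\le\sqrt{\omega+k/2}\,\|f\|_2\|U^*f\|_2$. Adding the three bounds yields
$$\|\xi f\|_2\le\bigl(2\sqrt{\omega+k/2}+\sqrt{2k}\bigr)\|f\|_2\le B\|f\|_2,\qquad B:=2\sqrt\omega+2\sqrt{2k}. \tag{5}$$

*Step 3. Iteration.* For a constant unit vector $u$, the function $\xi^mu$ has degree at most $m$. Apply (5) to $u,\xi u,\dots,\xi^ku$ and sum over the canonical basis of $\mathbb R^n$:
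$$\mathrm E\|\xi\|^{2k+2}\le\mathrm E\operatorname{tr}\xi^{2k+2}=\sum_u\|\xi^{k+1}u\|_2^2\le nB^{2k+2}.$$
Take $k=\lfloor\log(n/\delta)/(2\log(1+\epsilon))\rfloor$. Then $h(\delta)\ge(1+\epsilon)B$, and Markov's inequality gives
$$\mathrm P\{\|\xi\|>h(\delta)\}\le n(1+\epsilon)^{-2k-2}\le\delta .\qquad∎$$

This completes the proofs of Theorems 1–3.

## Appendix D. The constant in the lower bound

This appendix serves only to show that the constant of EK had to be changed. The test below is a version of the Bethe Hessian of Saade et al. (2014). The completion of the square in (6) is related to the Lehner-type bounds of Bandeira et al. (2026).

We use two more classical tools. One is the Chernoff bound for Bernoulli sums. The other is Talagrand's inequality (Ledoux, 2001, Corollary 4.10): a convex $\ell$-Lipschitz function of independent $[0,1]$-valued variables differs from its median by more than $x$ with probability at most $4e^{-x^2/(4\ell^2)}$.

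*Proof of Proposition 1.* Write $Z=Z_4(2)=M+\xi$ with $M=\mathrm EZ$, so that $|M_{ij}|\le1$. Let $D$ be the diagonal matrix with $D_{ii}=\sum_jv_{ij}$. Fix $\gamma>1$ and set
$$\theta=\gamma\sqrt\omega,\qquad\Lambda_\pm=\lambda_{\max}(\pm Z-D/\theta).$$
All limits below are uniform in the model parameters.

*Step 1. An identity.* Let $f$ have degree at most $k$. In $\|Uf\|_2^2$, keep only the coordinates $(j,S)$ with $\deg_S(j)=1$. This gives
$$\|Uf\|_2^2\ge\sum_{i,S}f_i(S)^2\sum_{j:\,\deg_S(j)=0}v_{ij}.$$
Together with (3), it follows that $\bigl|\|Uf\|_2^2-\langle f,Df\rangle\bigr|\le\frac k2\|f\|_2^2$. If $k=o(\omega)$, this estimate and (4) yield
$$\langle f,(\xi-D/\theta)f\rangle=\theta\|f\|_2^2-\theta\|f-Uf/\theta\|_2^2+o(\theta)\|f\|_2^2. \tag{6}$$
Moreover, $\|Uf\|_2\le\theta\|f\|_2$ for large $n$.

*Step 2. The null.* Choose $k$ with $k/\log n\to\infty$ and $k=o(\omega)$, and let $X=\xi-D/\theta+\theta I$. By (6), the compression of the symmetric operator $X$ to functions of degree at most $k$ has norm at most $(2+o(1))\theta$. Since $X^mu$ has degree at most $m$ for constant $u$, we get $\mathrm E\operatorname{tr}X^{2k}\le n((2+o(1))\theta)^{2k}$. Markov's inequality gives $\Lambda_+\le\theta+o_{\mathrm P}(\theta)$ under $\mathrm H_0$. Changing the signs of the weights gives the same bound for $\Lambda_-$.

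*Step 3. The alternative.* Suppose that $\|M\|\ge\gamma\theta$. By symmetry, assume that $u^\top Mu=\|M\|$ for a unit vector $u$. Now fix $k$ such that
$$\nu:=\frac{\gamma-1-\gamma^{-2k-2}}{k+1}>0,\qquad\text{and let}\quad f=\sum_{m=0}^k(U/\theta)^mu .$$
Different powers of $U$ applied to $u$ are orthogonal. By (3), for large $n$,
$$\|f\|_2^2\le k+1,\qquad\|f-Uf/\theta\|_2^2=1+\|(U/\theta)^{k+1}u\|_2^2\le1+\gamma^{-2k-2}+o(1).$$
We have $f(\emptyset)=u$, and every other $f(S)$ has at most $2k$ nonzero coordinates. Hence
$$\langle f,Mf\rangle=\sum_Sf(S)^\top Mf(S)\ge\gamma\theta-2k(k+1).$$
Adding (6), we obtain
$$\mathrm E\bigl[(\Lambda_+-\theta)|f|^2\bigr]\ge\langle f,(Z-D/\theta-\theta I)f\rangle\ge\bigl((k+1)\nu-o(1)\bigr)\theta. \tag{7}$$

The function $\Lambda_+$ is convex and $\sqrt2$-Lipschitz in the variables $Y_e$. With $\mu$ its median, $\mathrm P\{|\Lambda_+-\mu|>x\}\le4e^{-x^2/8}$. Also, $(U^mu)_j$ is the sum of $u_i\prod_ec_s(Y_e-p_e)$ over all starting vertices $i$ and all walks from $i$ to $j$ along $m$ distinct dated edges. It is thus at most $(4n)^m$ in absolute value, and $|f|\le n^{O(1)}$ pointwise.

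Splitting at $|\Lambda_+-\mu|=K\sqrt{\log n}$, with $K$ a large constant, gives $\mathrm E[|\Lambda_+-\mu|\,|f|^2]=O(\sqrt{\log n})=o(\theta)$. By (7), $\mu\ge(1+\nu-o(1))\theta$. Therefore $\Lambda_+\ge(1+\nu)\theta-o_{\mathrm P}(\theta)$.

*Step 4. The test.* Estimate $D$ by the diagonal matrix with entries
$$\widehat D_{ii}=\frac14\sum_j\bigl[(Y^1_{ij}-Y^2_{ij})^2+(Y^3_{ij}-Y^4_{ij})^2\bigr].$$
Under both hypotheses, $4\widehat D_{ii}$ is a sum of independent Bernoulli variables with total mean $4D_{ii}\le4\omega$. The Chernoff bound and a union bound give $\|\widehat D-D\|=o_{\mathrm P}(\omega)$. Reject $\mathrm H_0$ when
$$\max_\pm\lambda_{\max}(\pm Z-\widehat D/\theta)>(1+\nu/2)\,\theta .$$
By Steps 2 and 3, both errors of this test tend to zero at the radius $\mathcal R=\gamma^2(\omega/T)^{1/2}$. Since $\gamma>1$ was arbitrary, the proposition follows. ∎
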